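# A Computational-Statistical Gap for Inference in Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether limited computation can prevent efficient inference for a convex stochastic optimization problem. Assuming that standard lattice problems are hard, it can. The problem is Huber regression with $n$ samples, $d$ Gaussian covariates, and a response with bounded conditional density; no linear model is assumed. A one-pass Newton method estimates a coordinate of the minimizer with error $n^{-1/2}+d/n$, and gives efficient confidence intervals when $d=o(n^{1/2})$. We prove that the minimax error is smaller: it equals $n^{-1/2}+(d/n)^{5/4}$ up to one logarithm, and efficient intervals exist whenever $d=o(n^{3/5})$. We then show that a polynomial-time method improving on the term $d/n$ by any power of $n$ would give a polynomial-time quantum algorithm for worst-case lattice problems. The critical dimension exponent is therefore $3/5$ statistically and $1/2$ computationally, and Newton's method attains the computational limit.

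## 1 Introduction

Our subject is inference on the minimizer $x^\star$ of a convex population objective,

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\mathcal P}[F(x;\xi)]. \tag{1}$$

Given $n$ independent samples and a direction $w$, the goal is a confidence interval for $\theta^\star=w^\top x^\star$. The benchmark is the variance $w^\top\Omega^\star w/n$, where

$$\Omega^\star=H^{-1}\operatorname{cov}(\nabla F(x^\star;\xi))H^{-1},\qquad H=\nabla^2f(x^\star).$$

For fixed $d$, this variance is locally minimax optimal (Duchi and Ruan, 2021), and averaged stochastic gradient descent (SGD) attains it (Polyak and Juditsky, 1992). Intervals follow by covariance estimation (Chen et al., 2020) or random scaling (Lee et al., 2022).

Online Newton methods add curvature information and reduce its cost by sketching (Na and Mahoney, 2025). Du, Rebrova, Dereziński and Na (2026) analyzed such a method with an accelerated sketch-and-project solver. Its limiting covariance exceeds $\Omega^\star$ by an amount that shrinks with the number of sketching steps, which they interpret as a computational-statistical trade-off. Wang, Ye and Na (2026) then removed the excess by averaging gradients. That trade-off thus belongs to a particular algorithm. An unavoidable one, if it exists, should be sought in the sample size at which the benchmark becomes attainable.

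When $d$ grows, standard estimators have a bias of order $d/n$, which is negligible only if $d^2\ll n$. Growth conditions of this kind go back to Huber (1973), Portnoy (1988), and He and Shao (2000). They can be relaxed under a correct linear model with independent errors (Lei et al., 2018), or by using more smoothness. For smooth losses, Lin et al. (2024) showed that the jackknife passes this *quadratic barrier* and reaches $d\approx n^{2/3}$. They note that their conditions exclude the Huber loss. Higher-order corrections go further for smoother functionals (Koltchinskii and Zhilova, 2021; Chang and Kuchibhotla, 2026).

The online inference theory above assumes only that $\nabla^2 f$ is Lipschitz. Huber regression with bounded response densities is a basic problem with exactly this population smoothness, and it raises **three questions**. **(a)** Can any method pass the quadratic barrier? For general twice-differentiable functionals of a Gaussian mean, none can (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). **(b)** At what dimension does root-$n$ inference become impossible? **(c)** How much can additional computation improve on a Newton method?

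• **Our contributions.** We answer these questions for Gaussian covariates, for the Huber loss and a class of related losses whose second derivative jumps.

**(a) Inference past the quadratic barrier.** We construct an estimator with error $O(n^{-1/2}+(d/n)^{5/4})$. It is asymptotically normal with the benchmark variance whenever $d=o(n^{3/5})$ (Theorems 3.4 and 4.1). It uses an exhaustive search.

**(b) The statistical limit.** No estimator improves on this error by more than a factor of order $\log n$ (Theorem 4.2).

**(c) The computational limit.** Under a worst-case lattice assumption, no polynomial-time estimator improves on the Newton bias $d/n$ by a power of $n$ (Theorem 4.4). This applies to online and offline methods alike, including sketching, resampling and bias correction.

For $d=\lfloor n^\alpha\rfloor$, the resulting picture is as follows.

| Exponent | Efficient root-$n$ inference |
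|---|---|
| $\alpha<1/2$ | possible in one pass, at amortized cost $O(d^2)$ per sample |
| $1/2<\alpha<3/5$ | possible, but not in polynomial time under the lattice assumption |
| $3/5<\alpha<1$ | impossible |

• **Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_A^2=x^\top Ax$. The projections onto a subspace $V$ and its orthogonal complement are $P_V$ and $P_V^\perp$. The standard normal density is $\phi$. Positive constants $c,C$ may change between occurrences. They depend only on the loss and on the constants $R,L,\gamma$ of Assumption 3.2.

## 2 Newton Estimation with Symmetry Correction

A sample is a pair $\xi=(a,b)\in\mathbb R^d\times\mathbb R$, and $F(x;\xi)=\ell(b-a^\top x)-\ell(b)$. Subtracting $\ell(b)$ avoids moment conditions on $b$. With $\psi=\ell'$,

$$\nabla F(x;\xi)=-\psi(b-a^\top x)a,\qquad \nabla^2F(x;\xi)=\psi'(b-a^\top x)aa^\top .$$

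The Huber loss has $\psi(r)=\max\{-1,\min\{1,r\}\}$.

Let $x_0$ be a pilot estimate, and put $H_0=\nabla^2f(x_0)$ and $y^\star=x^\star-x_0$. For a vector $u$, define the nonlinear remainder

$$Q(y)=u^\top\{\nabla f(x_0+y)-\nabla f(x_0)-H_0y\}.$$

Since $\nabla f(x^\star)=0$, we have the exact identity

$$\theta^\star=w^\top x_0-u^\top\nabla f(x_0)+(w-H_0u)^\top y^\star-Q(y^\star). \tag{2}$$

A Newton step takes $u\approx H_0^{-1}w$ and drops the last two terms. The first of these is bilinear and easy to estimate. The difficulty is $Q(y^\star)$, because $y^\star$ is as small as the noise in any estimate of it.

We will show that $Q$ is nearly invariant under all rotations fixing some low-dimensional subspace $V$. It therefore suffices to estimate

$$\Pi_V(y)=\big(P_Vy,\ \|P_V^\perp y\|\big)\in V\times\mathbb R$$

at $y=y^\star$. Given a radius $\rho$, we measure the failure of this invariance by

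$$\mathcal A(Q,V)=\sup\{|Q(y)-Q(y')|:\ P_Vy=P_Vy',\ \|y\|=\|y'\|\le\rho\}.$$

**Algorithm 1: Newton (N) and Symmetry-Corrected Newton (SCN).** The inputs are $w$, a block size $m\le n/7$, and a radius $\rho$. Divide the samples into blocks $I_1,\dots,I_6$ of size $m$ and a block $I_7$ of size $N=n-6m$.

1. Let $\hat\Sigma$ average $aa^\top$ over $I_1$. Replace $a$, $w$, $x$ by $\hat\Sigma^{-1/2}a$, $\hat\Sigma^{-1/2}w$, $\hat\Sigma^{1/2}x$. This leaves $\theta^\star$ unchanged.
2. Run SGD on $I_2$ from the origin, with step sizes $2/(\gamma t)$ and projection onto $\{\|x\|\le2R\}$. Call the last iterate $x_0$.
3. For $j\ge3$, let $\bar g_j$ and $\bar H_j$ average $\nabla F(x_0;\xi)$ and $\nabla^2F(x_0;\xi)$ over $I_j$. Set $B=\bar H_3$ and $u=B^{-1}w$.
4. **Output** $\hat\theta_{\rm N}=w^\top x_0-u^\top\bar g_7$.
5. Let $\hat Q$ be the empirical version of $Q$ on $I_4$. Choose $\hat V$ minimizing $\mathcal A(\hat Q,V)$ over subspaces of dimension $k=\min\{d,\lceil\sqrt{\rho m}\rceil\}$.
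6. Set $y_j=-B^{-1}\bar g_j$ for $j=5,6$, and $\hat\Pi=\big(P_{\hat V}y_5,\ \{(y_5^\top P_{\hat V}^\perp y_6)_+\}^{1/2}\big)$. Choose $y^\sharp$ minimizing $\|\Pi_{\hat V}(y)-\hat\Pi\|$ over $\|y\|\le\rho$.
7. **Output** $\hat\theta_{\rm SCN}=\hat\theta_{\rm N}+(w-\bar H_4u)^\top y_5-\hat Q(y^\sharp)$.

The outputs are zero if $\hat\Sigma$ or $B$ is singular. Both minimizations are of continuous functions on compact sets, and we take measurable minimizers. Steps 1–4 use one pass, $O(d^2)$ memory and $O(nd^2)$ operations when $d\le n$. Step 5 is the exhaustive search.

**Remark 2.1 (Intuition for the exponents).** Let $\delta=\sqrt{d/n}$. Fitted residuals are uncertain by about $\delta$. Within this distance of a kink, $\psi$ departs from its linearization by about $\delta$. The departure has $L^1$ norm $\delta^2$ and $L^2$ norm $\delta^{3/2}$. A rapidly oscillating perturbation of the residual density escapes all tests if its $L^2$ norm is below $\delta$, which gives $\delta^{5/2}$. It can escape efficient tests even at constant amplitude, which gives $\delta^2$.

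**Remark 2.2 (Relation to earlier techniques).** The bilinear and quadratic estimates in steps 6–7 follow Bickel and Ritov (1988) and Robins et al. (2008). We obtain the subspace by the energy-increment argument of Frieze and Kannan (1999). The hard distributions hide an oscillation along an unknown direction, as in Diakonikolas, Kane and Stewart (2017) and Bruna et al. (2021). Lattice-based hardness for agnostic learning under Gaussian covariates is due to Tiegel (2023), whose padding argument we use, and to Diakonikolas, Kane and Ren (2023). Those results concern nonconvex learning problems, whereas (1) is convex and easy to optimize. Our reduction must also cope with data that partly reveal the hidden direction. For this we use a Gaussian decomposition related to those of Brakerski and Döttling (2020) and Kim et al. (2023).

## 3 Assumptions and Error Guarantees

**Assumption 3.1.** The score $\psi$ is Lipschitz, with $|\psi|\le1$ and $0\le\psi'\le1$. Its derivative $\psi'$ has bounded variation, so $\mu=\psi''$ is a finite signed measure. There is a point $r_0$ with $J=\mu(\{r_0\})\ne0$.

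We take $\psi'$ right-continuous. For the Huber loss, $\mu$ has mass $1$ at $-1$ and mass $-1$ at $1$. The jump is needed only for the lower bounds.

**Assumption 3.2.** The covariates satisfy $a\sim\mathcal N(0,\Sigma)$ for an unknown $\Sigma\succ0$. The response has a conditional density $p(b\mid a)\le L$. The objective has a minimizer with $\|x^\star\|_\Sigma\le R$, and $\nabla^2f(x)\succeq\gamma\Sigma$ whenever $\|x\|_\Sigma\le4R$.

Let $\mathfrak P_d$ denote this class of distributions. It permits nonlinear and heteroskedastic responses, and any condition number of $\Sigma$.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, in coordinates where $\Sigma=I$, the Hessian $\nabla^2f$ is $C$-Lipschitz and satisfies $0\preceq\nabla^2f\preceq I$. Moreover, $cI\preceq\Omega^\star\preceq CI$.*

We compare both estimators with the efficient linear term

$$S_N=-\frac1N\sum_{i\in I_7}w^\top H^{-1}\nabla F(x^\star;\xi_i).$$

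**Theorem 3.4 (Linear expansions).** *Suppose Assumptions 3.1 and 3.2 hold, $\|w\|_{\Sigma^{-1}}=1$, and $\sqrt{d/m}\le\rho\le c$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Cd/(m\rho^2)$ such that*

$$\mathbb E\big[|\hat\theta_{\rm N}-\theta^\star-S_N|\mathbf 1_{\mathcal E}\big]\le C\rho^2, \tag{3}$$

$$\mathbb E\big[|\hat\theta_{\rm SCN}-\theta^\star-S_N|\mathbf 1_{\mathcal E}\big]\le C\big(\rho^{5/2}+\rho^{5/4}m^{-1/4}\big). \tag{4}$$

Define the worst-case error of a possibly randomized estimator by

$$\mathfrak R(\hat\theta)=\inf\Big\{\epsilon:\ \sup_{\mathcal P\in\mathfrak P_d}\mathbb P\big(|\hat\theta-\theta^\star|>\epsilon\|w\|_{\Sigma^{-1}}\big)\le0.1\Big\}.$$

Take $m=\lfloor n/7\rfloor$, and let $\rho$ be a large constant times $\sqrt{d/m}$. We have $\mathbb ES_N^2\le C/n$ and $\rho^{5/4}m^{-1/4}\le\rho^{5/2}+m^{-1/2}$. Markov's inequality then gives, for $d\le cn$,

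$$\mathfrak R(\hat\theta_{\rm N})\le C\Big(\frac1{\sqrt n}+\frac dn\Big),\qquad \mathfrak R(\hat\theta_{\rm SCN})\le C\Big(\frac1{\sqrt n}+\Big(\frac dn\Big)^{5/4}\Big). \tag{5}$$

## 4 Uncertainty Quantification and Its Limits

### 4.1 Efficient inference past the quadratic barrier

Index $I_7$ by $1,\dots,N$. Let $X_i=u^\top\nabla F(x_0;\xi_i)$, with average $\bar X$, and define

$$\hat\sigma^2=\frac1N\sum_{i=1}^NX_i^2,\qquad \hat s^2=\frac1{N^2}\sum_{t=1}^N\Big(\sum_{i=1}^t(X_i-\bar X)\Big)^2 .$$

The second quantity is the random scaling normalizer.

**Theorem 4.1 (Efficient inference).** *Suppose Assumption 3.1 holds and $d=o(n^{3/5})$. Put $\varepsilon_n=(d/n^{3/5})^{1/4}$, $m=\lceil\varepsilon_nn\rceil$ and $\rho=\varepsilon_nn^{-1/5}$. Along every sequence of distributions in $\mathfrak P_d$ and nonzero directions $w$, we have $\hat\sigma^2/(w^\top\Omega^\star w)\to1$ in probability, and*

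$$\frac{\sqrt n(\hat\theta_{\rm SCN}-\theta^\star)}{\hat\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad 
\frac{\sqrt n(\hat\theta_{\rm SCN}-\theta^\star)}{\hat s}\xrightarrow{d}\frac{W(1)}{\{\int_0^1(W(t)-tW(1))^2dt\}^{1/2}},$$

*where $W$ is standard Brownian motion. The same conclusions hold for $\hat\theta_{\rm N}$ when $d=o(n^{1/2})$, with $\varepsilon_n=(d/n^{1/2})^{1/4}$ and $\rho=\varepsilon_nn^{-1/4}$.*

Thus $\hat\theta_{\rm SCN}\pm1.96\,\hat\sigma/\sqrt n$ has asymptotic coverage $95\%$ uniformly over $\mathfrak P_d$, and it has the benchmark length.

### 4.2 The statistical limit

For both lower bounds we suppose that Assumption 3.1 holds and that the class is large enough:

$$R\ge1,\qquad L\ge1,\qquad \gamma\le\gamma_0:=\frac18\min_{|t|\le20R}\int\psi'(r-t)\phi(r)\,dr. \tag{6}$$

The jump of $\psi'$ ensures $\gamma_0>0$. The class is invariant under invertible linear changes of the covariates, so we take $w=e_1$. All hard distributions below have $\Sigma=I$, so knowledge of $\Sigma$ does not help.

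**Theorem 4.2 (Minimax lower bound).** *For $n\ge C$ and $d\le n$, every estimator satisfies*

$$\mathfrak R(\hat\theta)\ge c\Big(\frac1{\sqrt n}+\frac{(d/n)^{5/4}}{\log n}\Big).$$

Lower bounds on $\mathfrak R$ also constrain confidence intervals. Suppose that, throughout the class, an interval covers with probability $0.95$ and has length at most $2\epsilon\|w\|_{\Sigma^{-1}}$ with probability $0.95$. Then its midpoint has $\mathfrak R\le\epsilon$.

### 4.3 The computational limit

In the *continuous learning with errors* problem $\mathrm{CLWE}_K$, one receives independent pairs $(g,\vartheta)$ with $g\sim\mathcal N(0,I_K)$. Under the null, $\vartheta$ is uniform modulo $2\pi$ and independent of $g$. Under the alternative,

$$\vartheta=6\sqrt K\,s^\top g+e \pmod{2\pi},\qquad e\sim\mathcal N(0,1),$$

where the secret $s$ is a uniform unit vector shared by all pairs. The task is to distinguish the two cases.

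Bruna et al. (2021, Section 3) give a polynomial-time quantum reduction to CLWE from the worst-case lattice problems GapSVP and SIVP in dimension $K$, with approximation factor $\tilde O(K/\beta)$. In their normalization, it applies to any noise width $\beta\in(0,1)$ and frequency at least $2\sqrt K$, provided frequency divided by $\beta$ is polynomially bounded. Our problem has $\beta=(2\pi)^{-1/2}$ and frequency $6\sqrt{K/(2\pi)}$, so it qualifies. As usual in this literature, we count real arithmetic and Gaussian sampling as elementary operations.

**Assumption 4.3.** GapSVP or SIVP with polynomial approximation factors has no polynomial-time quantum algorithm.

**Theorem 4.4 (Reduction from CLWE).** *Let $C\le d\le cn$ and $1\le K\le c\sqrt d$. Suppose an estimator runs in time $\mathsf T$ and satisfies*

$$\mathfrak R(\hat\theta)\le\frac{c\,d}{Kn}.$$

*Then there is a test for $\mathrm{CLWE}_K$ that uses at most $n$ pairs, runs in time $\mathsf T+\operatorname{poly}(n)$, and is correct with probability at least $0.85$ under each hypothesis.*

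**Corollary 4.5 (Optimality of Newton in polynomial time).** *Let $d=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$, and let $\epsilon>0$. Under Assumption 4.3, no polynomial-time estimator has $\mathfrak R(\hat\theta)=O(n^{-\epsilon}d/n)$. In particular, none has $\mathfrak R(\hat\theta)=O(n^{-1/2})$ if $\alpha>1/2$.*

• **Comparison with sketched Newton.** The corollary covers every polynomial-time choice of sketch, projection metric, acceleration and averaging. Once $\alpha>1/2$, no such choice yields uniformly valid intervals of root-$n$ length on $\mathfrak P_d$.

• **Comparison with the jackknife.** Theorem 4.2 shows unconditionally that no method extends the range $d\approx n^{2/3}$ of Lin et al. (2024) to the Huber loss on this class. By Corollary 4.5, no polynomial-time correction raises the exponent above $1/2$ under Assumption 4.3.

## 5 Conclusion

For Huber regression, root-$n$ inference has statistical dimension exponent $3/5$ and, under a lattice assumption, computational exponent $1/2$. A one-pass Newton method reaches the latter. Three matters remain open: the logarithm between (5) and Theorem 4.2, the SCN upper bound for non-Gaussian covariates, and an unconditional lower bound for online methods with bounded memory.

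# Appendix

## A Preparation Lemmas

**Lemma A.1** (Vershynin, 2012, Remark 5.40 and Corollary 5.35). *Let $z_1,\dots,z_m\in\mathbb R^d$ be i.i.d., with $m\ge d$, and suppose their unit-direction marginals have sub-Gaussian norm at most $C$. Then*

$$\mathbb E\Big\|\frac1m\sum_iz_iz_i^\top-\mathbb Ez_1z_1^\top\Big\|^2\le \frac{Cd}{m}.$$

*Also, a standard Gaussian matrix with at most $n$ rows and at most $n$ columns has norm at most $3\sqrt n$ with probability at least $1-2e^{-n/2}$.*

**Lemma A.2** (van der Vaart and Wellner, 1996, Lemmas 2.2.10–2.2.11). *Consider $\mathcal M\ge2$ centered averages, each of $m$ i.i.d. variables satisfying $\mathbb E|X|^j\le j!\,\rho\,\epsilon^j$ for all integers $j\ge2$. Their largest absolute value has expectation at most*

$$C\epsilon\Big(\sqrt{\frac{\rho\log\mathcal M}{m}}+\frac{\log\mathcal M}{m}\Big).$$

## B Proofs in Section 3

### B.1 Proof of Lemma 3.3

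Fubini's theorem gives

$$\int|\psi'(r-t)-\psi'(r)|\,dr\le|\mu|(\mathbb R)\,|t|. \tag{7}$$

The residual has a density, so dominated convergence yields $\nabla^2f(x)=\mathbb E[\psi'(b-a^\top x)aa^\top]$. This matrix lies between $0$ and $I$. For a unit vector $z$, conditioning on $a$ and using (7) gives

$$|z^\top(\nabla^2f(x)-\nabla^2f(x'))z|\le C\,\mathbb E\big[|a^\top(x-x')|(z^\top a)^2\big]\le C\|x-x'\|.$$

Monotonicity of $\psi$ gives $\int\psi'\mathbf 1\{|\psi|\le\epsilon\}\,dr\le2\epsilon$. Hence, with $r=b-a^\top x^\star$,

$$\gamma\le\mathbb E[\psi'(r)(z^\top a)^2]\le2L\epsilon+\epsilon^{-2}\,\mathbb E[\psi(r)^2(z^\top a)^2].$$

Taking $\epsilon=\gamma/(4L)$ bounds the gradient covariance below by $cI$. It is bounded above by $I$. Since $\gamma I\preceq H\preceq I$, the bounds on $\Omega^\star$ follow. ∎

### B.2 Proof of Theorem 3.4

Work in the coordinates produced by step 1, and let $\Sigma$ now denote the covariance in those coordinates. Define

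$$\mathcal E=\{\|\Sigma-I\|\le\rho,\ \ \|y^\star\|\le\rho,\ \ \|B-H_0\|\le\rho\}.$$

By Lemma A.1 and Markov's inequality, the first condition fails with probability at most $Cd/(m\rho^2)$.

When it holds, the projection ball contains $x^\star$, and $f$ is $\gamma/2$-strongly convex on that ball. Also $\mathbb E\|\nabla F\|^2\le2d$. The mean squared SGD errors therefore satisfy $D_{t+1}\le(1-2/t)D_t+Cd/t^2$, and induction gives $\mathbb E\|y^\star\|^2\le Cd/m$. Lemma A.1, applied conditionally to the vectors $\psi'(b-a^\top x_0)^{1/2}a$, gives $\mathbb E\|B-H_0\|^2\le Cd/m$. This proves the bound on $\mathbb P(\mathcal E^c)$.

From now on, condition on $I_1,I_2,I_3$ and suppose $\mathcal E$ holds. Since $\rho\le c$, Lemma 3.3 gives

$$\|B^{-1}\|+\|u\|\le C,\qquad \|w-H_0u\|+\|u-H^{-1}w\|\le C\rho .$$

• **The Newton estimator.** Let $X_i^\star=w^\top H^{-1}\nabla F(x^\star;\xi_i)$, and recall $X_i$ from Section 4.1. Because $\psi$ is bounded and Lipschitz,

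$$\mathbb E(X_i-X_i^\star)^2\le C\rho^2. \tag{8}$$

Identity (2) therefore gives

$$\hat\theta_{\rm N}-\theta^\star-S_N=-(w-H_0u)^\top y^\star+Q(y^\star)+\zeta,\qquad \mathbb E|\zeta|\le C\rho/\sqrt N. \tag{9}$$

The first two terms are $O(\rho^2)$, and $N^{-1/2}\le m^{-1/2}\le\rho$. This proves (3).

• **The bilinear correction.** The vectors $y_5,y_6$ are independent, each with covariance at most $CI/m$. Their common mean is $\bar y=-B^{-1}\nabla f(x_0)$. Since $\|\nabla f(x_0)+H_0y^\star\|\le C\rho^2$, we have

$$\|\bar y-y^\star\|\le C\rho^2,\qquad \mathbb E\|y_5\|^2\le C\rho^2. \tag{10}$$

The error of the bilinear correction is

$$(w-H_0u)^\top(y_5-y^\star)-u^\top(\bar H_4-H_0)y_5 .$$

The first term has mean absolute value at most $C\rho(\rho^2+m^{-1/2})$. Given $y_5$, the second is centered with variance at most $C\|y_5\|^2/m$. Together they contribute at most $C(\rho^3+\rho/\sqrt m)$.

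• **The nonlinear correction.** We use two lemmas, proved in Appendix D under the present conditioning.

**Lemma B.1 (Uniform estimation).** *The function $Q$ is $C\rho$-Lipschitz on $\{\|y\|\le2\rho\}$. Moreover, $U:=\sup_{\|y\|\le\rho}|\hat Q(y)-Q(y)|$ satisfies $\mathbb EU\le C\rho^{5/2}$.*

**Lemma B.2 (Approximate symmetry).** *For each $1\le k\le d$, some $k$-dimensional subspace $V$ satisfies $\mathcal A(Q,V)\le C(\rho^{3/2}k^{-1/2}+\rho^3)$.*

For every $V$ we have $|\mathcal A(\hat Q,V)-\mathcal A(Q,V)|\le2U$. If $k=d$, then $\mathcal A(Q,\hat V)=0$. Otherwise $k\ge\sqrt{\rho m}$. In both cases the lemmas give

$$\mathbb E\,\mathcal A(Q,\hat V)\le C(\rho^{5/2}+\rho^{5/4}m^{-1/4}). \tag{11}$$

Write $\Pi=\Pi_{\hat V}$. The subspace $\hat V$ is independent of $y_5$ and $y_6$, so $\mathbb E\|P_{\hat V}(y_5-\bar y)\|\le C\sqrt{k/m}$. Given $\hat V$, the variable $y_5^\top P_{\hat V}^\perp y_6$ has mean $\|P_{\hat V}^\perp\bar y\|^2$ and variance at most

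$$C(\rho^2/m+d/m^2)\le C\rho^2/m.$$

Now use $|\sqrt{s_+}-\sqrt t|\le|s-t|^{1/2}$ for $t\ge0$. Since $\Pi$ is 1-Lipschitz, (10) gives

$$\mathbb E\|\hat\Pi-\Pi(y^\star)\|\le C\big(\sqrt{k/m}+\rho^{1/2}m^{-1/4}+\rho^2\big). \tag{12}$$

The point $y^\star$ is feasible in step 6, so $\|\Pi(y^\sharp)-\Pi(y^\star)\|\le2\|\hat\Pi-\Pi(y^\star)\|$. Align the $\hat V^\perp$ component of $y^\sharp$ with that of $y^\star$, keeping its length. The resulting point $y'$ satisfies

$$\Pi(y')=\Pi(y^\sharp),\qquad \|y'-y^\star\|=\|\Pi(y^\sharp)-\Pi(y^\star)\|.$$

Passing from $\hat Q(y^\sharp)$ to $Q(y^\sharp)$, then to $Q(y')$, and then to $Q(y^\star)$, we obtain

$$|\hat Q(y^\sharp)-Q(y^\star)|\le U+\mathcal A(Q,\hat V)+C\rho\|\hat\Pi-\Pi(y^\star)\|.$$

By (11), (12) and $k\le2\sqrt{\rho m}$, the expectation is at most $C(\rho^{5/2}+\rho^{5/4}m^{-1/4})$. This bound also dominates $\rho^3+\rho/\sqrt m$. Adding both corrections to (9) proves (4). ∎

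## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

Normalize $\|w\|_{\Sigma^{-1}}=1$. For either estimator, the stated tuning gives $d/(m\rho^2)\le\varepsilon_n$ and $N/n\to1$. The corresponding bound in Theorem 3.4 is $O(\varepsilon_n/\sqrt n)$. Hence $\hat\theta-\theta^\star=S_N+o_p(n^{-1/2})$.

The variables $X_i^\star$ are i.i.d. and centered, with uniformly bounded fourth moments. Their variance $w^\top\Omega^\star w$ is bounded below by Lemma 3.3. The functional central limit theorem for triangular arrays applies to their standardized partial sums, and the weak law applies to their squares.

By (8), replacing $X_i^\star$ with $X_i$ changes the empirical root mean square by $o_p(1)$. By (8) and Doob's inequality, it changes the centered partial sums uniformly by $o_p(\sqrt N)$. Slutsky's theorem and the continuous mapping theorem give all the claims. ∎

### C.2 Proof of Theorem 4.2

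Both lower bounds use the following lemma, proved in Appendix D.

**Lemma C.1.** *Suppose (6) holds, $a\sim\mathcal N(0,I)$, and $\frac14\phi(b-\tilde v^\top a)\le p(b\mid a)\le1$ for some $\|\tilde v\|\le1$. Suppose also that $\nabla f(v)=-\eta e_1$, where $\|v\|\le1/2$ and $|\eta|<\gamma_0/2$. Then the distribution belongs to $\mathfrak P_d$, and $|x_1^\star-v_1|\ge|\eta|$. If $\eta=0$, then $x^\star=v$.*

The Gaussian linear models with slopes $0$ and $ce_1/\sqrt n$ belong to $\mathfrak P_d$ by this lemma. Their $n$-sample laws have Kullback–Leibler divergence $c^2/2$. Pinsker's inequality then gives $\mathfrak R\ge c/\sqrt n$. This suffices when $d<240\log n$, so assume $d\ge240\log n$.

• **Construction.** For a small constant $c_1$, set

$$\tau=c_1\sqrt{d/n},\qquad \Lambda=\sqrt{30\log n},\qquad \omega=\Lambda/\tau,$$

$$h(r)=e^{-(r-r_0)^2/(2\tau^2)}\cos(\omega(r-r_0)),\qquad q=\omega^{-2}h''.$$

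Then $\int q=0$ and

$$|q(r)|\le Ce^{-(r-r_0)^2/(4\tau^2)}. \tag{13}$$

In particular, $\sqrt\tau\,|q|\le\phi/2$ when $c_1$ is small.

Let $v_1=0$, and let the other coordinates of $v$ be independent and uniform on $\{\pm\tau/\sqrt{d-1}\}$. For $j\in\{0,1\}$, let $\mathcal P_{v,j}$ have $a\sim\mathcal N(0,I)$ and

$$p(b\mid a)=\phi(b-v^\top a)+j\sqrt\tau\,\operatorname{sgn}(a_1)\,q(b-v^\top a).$$

Integrating by parts twice gives $\nabla f(v)=-j\eta e_1$, where

$$\eta=\sqrt{2\tau/\pi}\;\omega^{-2}\int h\,d\mu .$$

For small $c_1$, dominated convergence gives

$$\Big|\int h\,d\mu-J\Big|\le\int_{r\ne r_0}e^{-(r-r_0)^2/(2\tau^2)}\,d|\mu|\le|J|/2 .$$

Thus $|\eta|$ is of order $\tau^{5/2}/\log n$. By Lemma C.1, all these distributions belong to $\mathfrak P_d$. They have $x_1^\star=0$ when $j=0$, and $|x_1^\star|\ge|\eta|$ when $j=1$.

Let $\mathsf M_t$ be the law of the data when $v$ is drawn as above, the first $t$ samples come from $\mathcal P_{v,1}$, and the others come from $\mathcal P_{v,0}$. We will show that consecutive laws are close. Fix $t$, let $D$ collect all samples except the $t$-th, and put $\bar q_D(a,b)=\mathbb E[q(b-v^\top a)\mid D]$. The pair $(v,D)$ has the same law in experiments $t-1$ and $t$. Hence

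$$\operatorname{TV}(\mathsf M_t,\mathsf M_{t-1})=\tfrac12\sqrt\tau\;\mathbb E\|\bar q_D\|_1, \tag{14}$$

where function norms are taken under $\mathcal N(0,I)\otimes db$.

• **The posterior is spread out.** Let $\mathcal P_0$ be the law under which $a$ and $b$ are independent standard Gaussians. Direct calculation gives $\chi^2(\mathcal P_{v,0}\|\mathcal P_0)=(1-2\tau^2)^{-1/2}-1$.

Substituting $b=r_0+\tau z+v^\top a$, we have $1/\phi(b)\le C\exp\{\frac32\tau^2z^2+\frac32(v^\top a)^2\}$. With (13), this gives

$$\mathbb E_a\int\frac{q(b-v^\top a)^2}{\phi(b)}\,db\le C\tau.$$

Therefore $\chi^2(\mathcal P_{v,j}\|\mathcal P_0)\le C\tau^2$ for both $j$.

Draw $v'$ from the posterior given $D$, conditionally independently of $v$. Compare with the experiment in which $D\sim\mathcal P_0^{n-1}$ is independent of $v$, while $v'$ is drawn from the same kernel. In that experiment, Hoeffding's inequality bounds the probability of

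$$\{\|v-v'\|<\tau\}=\{v^\top v'>\tau^2/2\}$$

by $e^{-(d-1)/8}$. Changing measure and applying Cauchy–Schwarz gives, for small $c_1$,

$$\mathbb P(\|v-v'\|<\tau)\le e^{-(d-1)/16}(1+C\tau^2)^{n/2}\le e^{-d/40}\le n^{-6}. \tag{15}$$

• **Posterior averaging cancels the perturbation.** By Plancherel's identity, $\mathbb E\|\bar q_D\|_2^2=\mathbb E\,\Gamma(v-v')$, where

$$\Gamma(z)=\frac1{2\pi}\int|\hat q(s)|^2e^{-s^2\|z\|^2/2}\,ds\le \int q^2\le C.$$

The Fourier transform satisfies $|\hat q(s)|\le\sqrt{2\pi}\,\tau(s/\omega)^2e^{-\tau^2(|s|-\omega)^2/2}$. Hence, for $\|z\|\ge\tau$,

$$\Gamma(z)\le\tau\int x^4e^{-(|x|-\Lambda)^2-x^2/2}\,dx\le Ce^{-\Lambda^2/5}=Cn^{-6}.$$

Here we used $(|x|-\Lambda)^2+x^2/4\ge\Lambda^2/5$. Together with (15), this gives $\mathbb E\|\bar q_D\|_2\le Cn^{-3}$.

By (13), $\|b\,\bar q_D\|_1\le C$. Splitting the integral at $|b|=n^2$ yields

$$\mathbb E\|\bar q_D\|_1\le\sqrt2\,n\,\mathbb E\|\bar q_D\|_2+Cn^{-2}\le Cn^{-2}.$$

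Summing (14) over $t$ gives $\operatorname{TV}(\mathsf M_0,\mathsf M_n)\le C/n$. If an estimator had $\mathfrak R<|\eta|/2$, the test $\mathbf 1\{|\hat\theta|>|\eta|/2\}$ would distinguish these mixtures with both error probabilities at most $0.1$. That is impossible for $n\ge C$. ∎

### C.3 Proof of Theorem 4.4

• **Construction.** Choose $\epsilon_0>0$ so that $|\mu|(\{0<|r-r_0|\le3\epsilon_0\})\le|J|/4$. Fix a piecewise polynomial $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals one within $\epsilon_0$ of $r_0$ and vanishes beyond distance $2\epsilon_0$. For $\omega\ge1$, set

$$q(b,\vartheta)=c_0\,\omega^{-2}\,\partial_b^2\big[\chi(b)\cos(\omega(b-r_0)-\vartheta)\big].$$

Choose $c_0$, independently of $\omega$, so that $|q(b,\vartheta)|\le\phi(b)/2$. The function $q$ integrates to zero in $b$. It is a linear combination of $\cos\vartheta$ and $\sin\vartheta$. Hence it averages to zero over uniform $\vartheta$, and adding $\mathcal N(0,2)$ noise to $\vartheta$ multiplies it on average by $e^{-1}$.

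For $v\perp e_1$ and $j\in\{0,1\}$, let $\mathcal Q_{v,j}$ have $a\sim\mathcal N(0,I)$ and

$$p(b\mid a)=\tfrac12\phi(b-2v^\top a)+\tfrac12\big\{\phi(b)+je^{-1}\operatorname{sgn}(a_1)\,q(b,\omega v^\top a)\big\}. \tag{16}$$

This density lies between $\phi(b)/4$ and $1$. The contributions of its two Gaussian terms to $\nabla f(v)$ cancel under $a\mapsto-a$. Since $a_1$ is independent of the other coordinates, integration by parts gives $\nabla f(v)=-j\eta_ve_1$, where

$$\eta_v=\frac{c_0}{e\sqrt{2\pi}\,\omega^2}\;\mathbb E\int\chi(r+v^\top a)\cos(\omega(r-r_0))\,\mu(dr).$$

When $|v^\top a|\le\epsilon_0$, the integral is within $|J|/4$ of $J$. It is always bounded by $|\mu|(\mathbb R)$ in absolute value. So there is a constant $\tau_0\in(0,1/2]$ such that $c\omega^{-2}\le|\eta_v|\le C\omega^{-2}$ whenever $\|v\|\le\tau_0$.

Now set

$$d'=d-1,\qquad \sigma=\frac1{7\sqrt n},\qquad \varrho_+^2=d'+20\sqrt{d'},\qquad \omega=\frac{6\sqrt K}{\sigma\varrho_+}.$$

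Then $\omega^2$ is of order $Kn/d$, and is large because $d\le cn$. By Lemma C.1, for $\|v\|\le\tau_0$ both distributions belong to $\mathfrak P_d$, and

$$x_1^\star=0\ \text{ if }j=0,\qquad |x_1^\star|\ge\eta_0:=\frac{c\,d}{Kn}\ \text{ if }j=1. \tag{17}$$

Identify $e_1^\perp$ with $\mathbb R^{d'}$ and write $a=(a_1,\tilde a)$. We will simulate $n$ samples from $\mathcal Q_{v,j}$ with $v\sim\mathcal N(0,I_{d'}/n)$, where $j$ records which CLWE hypothesis holds. The reduction never computes $v$. It assigns each sample to one component of (16) by a fair coin, and draws every coordinate $a_1$ independently.

• **The linear component.** Draw an auxiliary vector from $\mathcal N(0,I_{d'}/n)$, use it in place of $v$ to generate all samples of the first component, and discard it. Let $A$ be the matrix of their covariates $\tilde a$, and let $\mathbf b$ be their responses. The posterior of $v$ given these data is $\mathcal N(\bar v,G)$, with

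$$G=(nI+4A^\top A)^{-1},\qquad \bar v=2GA^\top\mathbf b .$$

Abort if $\|A\|>3\sqrt n$. Otherwise $G\succeq I/(37n)\succeq\sigma^2I$. Given the data, independently draw

- a vector $v_0\sim\mathcal N(\bar v,G-\sigma^2I)$;
- a radius $\varrho\ge0$ with $\varrho^2\sim\chi^2_{d'}$;
- a Haar orthogonal matrix $O$ of order $d'$.

Let $s$ be the CLWE secret; under the null, take an independent uniform unit vector. For the analysis, define

$$s'=O(s,0),\qquad v=v_0+\sigma\varrho s'.$$

The vector $\varrho s'$ is standard Gaussian and independent of the data and of $v_0$. So $v$ is an exact posterior draw, and it has the required joint law with the first component.

• **The oscillating component.** Abort if $|\varrho^2-d'|>20\sqrt{d'}$. Otherwise set $\lambda=\varrho/\varrho_+\le1$ and $\nu=36K(1-\lambda^2)$. Since $1-\lambda^2\le40/\sqrt{d'}$ and $K\le c\sqrt d$, we have $\nu\le1$.

For each remaining sample, take a fresh CLWE pair $(g,\vartheta)$. Pad $g$ with independent standard Gaussians and multiply by $O$, obtaining $g'\sim\mathcal N(0,I_{d'})$ with $s'^\top g'=s^\top g$. Draw fresh $g''\sim\mathcal N(0,I_{d'})$ and $e'\sim\mathcal N(0,1-\nu)$, and set

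$$\tilde a=\lambda g'+\sqrt{1-\lambda^2}\,g'',\qquad \vartheta'=\vartheta+\omega v_0^\top\tilde a+e'.$$

Then draw $b$ from the density $\phi(b)+\operatorname{sgn}(a_1)q(b,\vartheta')$. Rejection sampling from $\phi$ does this with acceptance probability $1/2$; abort after $n$ failed trials.

To identify the law of $(a,b)$, condition on the coins, the first component, and $(v_0,\varrho,O,s)$. We can write $g'=\lambda\tilde a+\sqrt{1-\lambda^2}\,\tilde g$, with $\tilde a$ and $\tilde g$ independent standard Gaussians. Also $6\sqrt K\lambda=\omega\sigma\varrho$. Under the alternative, therefore,

$$\vartheta'=\omega v^\top\tilde a+e''\pmod{2\pi},$$

where $e''$ is independent of $a$ and is centered Gaussian with variance $1+\nu+(1-\nu)=2$. Under the null, $\vartheta'$ is uniform and independent of $a$. In each case, averaging over $\vartheta'$ gives exactly the second component of (16). The samples are conditionally independent, and their law depends on the conditioning only through $v$.

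• **The test.** The simulated data can thus be coupled to the ideal experiment so that they agree unless the reduction aborts. By Lemma A.1 and Chebyshev's inequality, it aborts with probability at most $2e^{-n/2}+1/200+n2^{-n}$. In the ideal experiment, $\mathbb P(\|v\|>\tau_0)\le d/(n\tau_0^2)$. For $C\le d\le cn$, these probabilities sum to at most $0.05$.

Run the estimator, and declare the alternative if $|\hat\theta|>\eta_0/2$. If $\mathfrak R(\hat\theta)<\eta_0/2$, then (17) shows that this test is correct with probability at least $0.85$ under each hypothesis. All other steps take polynomial time. ∎

### C.4 Proof of Corollary 4.5

Suppose such an estimator exists. Fix an integer $p>\max\{1/\epsilon,2/\alpha\}$, and for each $K$ take $n=K^p$. For all large $K$, the conditions of Theorem 4.4 hold. We obtain a polynomial-time test for $\mathrm{CLWE}_K$, which contradicts Assumption 4.3 by the reduction of Bruna et al. (2021). For the last claim, take $\epsilon=\alpha-1/2$. ∎

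## D Proofs of Technical Lemmas

### D.1 Proof of Lemma B.1

Let $r=b-a^\top x_0$, and define

$$\Delta(r,t)=\psi(r)-\psi(r-t)-\psi'(r)t=\int_0^t\{\psi'(r-s)-\psi'(r)\}\,ds .$$

Then $Q(y)$ is the mean of $(u^\top a)\Delta(r,a^\top y)$, and $\hat Q(y)$ is its sample average. From $0\le\psi'\le1$ and (7),

$$|\Delta(r,t)-\Delta(r,t')|\le|t-t'|,\qquad \int|\Delta(r,t)-\Delta(r,t')|\,dr\le C|t-t'|(|t|+|t'|). \tag{18}$$

Fix $\|y\|,\|y'\|\le2\rho$, and put $X=(u^\top a)\{\Delta(r,a^\top y)-\Delta(r,a^\top y')\}$. Condition on $a$, and use the density bound and (18). Hölder's inequality and Gaussian moments then give, for every integer $j\ge1$,

$$\mathbb E|X|^j\le C\,\mathbb E\big[|u^\top a|^j\,|a^\top(y-y')|^j\,(|a^\top y|+|a^\top y'|)\big]\le j!\,\rho\,(C\|y-y'\|)^j. \tag{19}$$

The case $j=1$ is the Lipschitz claim.

For the uniform bound, take $2^{-l}\rho$-nets of the ball of radius $\rho$, of sizes at most $(3\cdot2^l)^d$, with $\{0\}$ as the net at level $0$. Link each point at level $l\ge1$ to a nearest point at level $l-1$. By (19) and Lemma A.2, the largest increment of $\hat Q-Q$ over these links has expectation at most

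$$C2^{-l}\rho\big(\sqrt{\rho\,l\,d/m}+l\,d/m\big).$$

The process is continuous and vanishes at zero. Summing over $l$ and using $d/m\le\rho^2$ gives $\mathbb EU\le C\rho^{5/2}$. ∎

### D.2 Proof of Lemma B.2

The case $k=d$ is trivial, so let $k<d$. Put $T=\Sigma^{1/2}$, $g=T^{-1}a$, $u'=Tu$, and $Q^\circ(y)=Q(T^{-1}y)$. Since $\|T^{-1}-I\|\le2\rho$, Lemma B.1 gives $|Q^\circ-Q|\le C\rho^3$ on the ball of radius $\rho$. It suffices to treat $Q^\circ$.

Work in the Hilbert space $L^2(\mathcal N(0,I)\otimes dr)$. Let $p(g,r)$ be the conditional density of $r$ given $g$. Since $p\le L$ and $p$ integrates to one, $\|p\|^2\le L$. We have

$$Q^\circ(y)=\langle p,h_y\rangle,\qquad h_y(g,r)=(u'^\top g)\,\Delta(r,g^\top y).$$

By (18), $\int\Delta(r,t)^2dr\le C|t|^3$. So $\|h_y\|\le C\rho^{3/2}$ for $\|y\|\le\rho$. The map $y\mapsto h_y$ is continuous, also by (18).

For a subspace $V$, let $E_V$ average over the Gaussian component $P_V^\perp g$. This is the orthogonal projection onto functions of $(P_Vg,r)$. If $u'\in V$, then

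$$E_Vh_y=(u'^\top g)\;\mathbb E_{Z\sim\mathcal N(0,1)}\,\Delta\big(r,\ g^\top P_Vy+\|P_V^\perp y\|Z\big).$$

Thus $\langle E_Vp,h_y\rangle=\langle p,E_Vh_y\rangle$ depends on $y$ only through $\Pi_V(y)$. It follows that

$$\mathcal A(Q^\circ,V)\le2\epsilon(V),\qquad \epsilon(V):=\max_{\|y\|\le\rho}|\langle p-E_Vp,h_y\rangle|.$$

Start with $V_1=\operatorname{span}(u')$. For $j\le k$, let $z_j$ attain $\epsilon(V_j)$, and let $V_{j+1}$ be a $(j+1)$-dimensional subspace containing $V_j$ and $z_j$. Then $E_{V_{j+1}}h_{z_j}=h_{z_j}$, so

$$\epsilon(V_j)=|\langle E_{V_{j+1}}p-E_{V_j}p,\,h_{z_j}\rangle|\le C\rho^{3/2}\,\|E_{V_{j+1}}p-E_{V_j}p\|.$$

The projections are nested, so these increments are orthogonal. Their squared norms sum to at most $L$. Hence $\epsilon(V_j)\le C\rho^{3/2}k^{-1/2}$ for some $j\le k$. Enlarging a subspace cannot increase $\mathcal A$, so $V_k$ satisfies the claim. ∎

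### D.3 Proof of Lemma C.1

Let $\|x\|\le4R$, and let $z$ be a unit vector. Since $\|x-\tilde v\|\le5R$, the event $\{|(x-\tilde v)^\top a|>20R\}$ has probability at most $1/16$. By Cauchy–Schwarz, it contributes at most $\sqrt{3/16}<1/2$ to $\mathbb E(z^\top a)^2=1$. The density lower bound and (6) give

$$z^\top\nabla^2f(x)z\ge\tfrac14\cdot8\gamma_0\cdot\tfrac12=\gamma_0 .$$

On the sphere $\|x-v\|=1/2$, it follows that $\nabla f(x)^\top(x-v)\ge\gamma_0/4-|\eta|/2>0$. So the convex function $f$ has a unique minimizer, which lies inside this sphere. In particular $\|x^\star\|\le1$, and the distribution belongs to $\mathfrak P_d$. If $\eta=0$, uniqueness gives $x^\star=v$.

Finally, $f$ is convex with a 1-Lipschitz gradient, so its gradient is cocoercive:

$$\eta(x_1^\star-v_1)=\nabla f(v)^\top(v-x^\star)\ge\|\nabla f(v)\|^2=\eta^2 .$$

Hence $|x_1^\star-v_1|\ge|\eta|$. ∎
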